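\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{A short proof of the Lagrangian formulation of optimal transport with a non--convex cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mikami and Yamamoto expressed the Monge--Kantorovich problem for a class of non--convex costs as a least action problem for stochastic processes with Lipschitz paths, and determined its minimizers. We prove their theorem by bounding the Lagrangian from below by a linear function of the velocity. The integral of this bound gives the value of the problem, and the two velocities at which it is attained give the minimizers. The other two theorems of their paper follow from the same bound by changing two parameters.
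\end{abstract}

Keywords: optimal transport, non--convex cost, Lagrangian formulation, supporting linear function

AMS subject classifications: 49Q22, 93E20

\section{Introduction}\label{intro}

Fix $d\ge1$ and two Borel probability measures $P_0,P_1$ on $\R^d$. By $\Pi(P_0,P_1)$ we mean the class of pairs $(X_0,X_1)$ of random vectors with laws $P_0$ and $P_1$; each pair comes with its own probability space. Given a Borel function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$, the Monge--Kantorovich problem is
\begin{equation}
T(P_0,P_1):=\inf\{E[\ell(|X_1-X_0|)]:(X_0,X_1)\in\Pi(P_0,P_1)\}.
\end{equation}
Its solutions were described by Brenier \cite{B} for $\ell(u)=u^2$, and by Gangbo and McCann \cite{GM} for strictly convex and strictly concave costs (see also \cite{PPS}).

By a \emph{path} we mean a Lipschitz map $x:[0,1]\to\R^d$. We put $\Delta x:=x(1)-x(0)$ and write $\|x'\|_p$ for the $L^p([0,1])$ norm of the derivative. Let $\A_\infty(P_0,P_1)$ be the class of stochastic processes $X$ whose sample functions are almost surely paths and which satisfy $(X(0),X(1))\in\Pi(P_0,P_1)$. For convex $\ell$, Jensen's inequality shows that $T(P_0,P_1)$ is the infimum of $E[\int_0^1\ell(|X'(t)|)dt]$ over this class. This fails for $\ell(u)=u^p$, $0<p<1$, because covering a distance $u$ in time $\varepsilon$ costs only $\varepsilon^{1-p}u^p$.

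Mikami and Yamamoto \cite{MY} found two remedies. The first changes the action. For a path $x$, set
\begin{equation}\label{N}
N_1(x'):=\frac{\|x'\|_\infty}{|\Delta x|},\qquad
N_2(x'):=\frac{\|x'\|_\infty}{\|x'\|_1},
\end{equation}
each quotient being read as $1$ if its denominator vanishes. For $i=1,2$, set
\begin{align}
J_i(x)&:=\int_0^1N_i(x')\,\ell\left(\frac{|x'(t)|}{N_i(x')}\right)dt,\\
\tilde V_i(P_0,P_1)&:=\inf\{E[J_i(X)]:X\in\A_\infty(P_0,P_1)\}.
\end{align}
The main theorem of \cite{MY} says that $T=\tilde V_1$ when $\ell(u)/u$ is non--increasing, and describes the minimizers (Theorem \ref{th1} below). A companion result treats $\tilde V_2$ (Theorem \ref{th2}).

The second remedy imposes a random speed limit $M$ whose law lies in a given set $B$ of probability measures on $[0,\infty)$. With $M$ ranging over such random variables, and with $\inf\emptyset:=\infty$, set
\begin{align}
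V(P_0,P_1;B):=\inf\Big\{&E\Big[\int_0^1\ell(|X'(t)|)dt\Big]:\\
&X\in\A_\infty(P_0,P_1),\ \|X'\|_\infty\le M\text{ a.s.}\Big\},\notag\\
T^V(P_0,P_1;B):=\inf\Big\{&E\Big[\frac{\ell(M)}{M}|X_1-X_0|;M>0\Big]:\\
&(X_0,X_1)\in\Pi(P_0,P_1),\ |X_1-X_0|\le M\text{ a.s.}\Big\}.\notag
\end{align}
These two values also agree, and again the minimizers can be described (Theorem \ref{th3}).

The only earlier proofs we know are those of \cite{MY}. There, the speed and the direction of a minimizer are found in separate steps. Closed paths are excluded by a comparison argument, a scaling inequality for $\ell$ gives the speed, and the equality case of the triangle inequality for vector integrals gives an unknown direction, which is then identified. The estimates are redone for $\tilde V_2$ and for $V$. The result on $\tilde V_2$ also uses a comparison between the two Lagrangians, after closed paths have been discarded.

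Here we fix the direction in advance, as that of $\Delta x$, and use the single pointwise bound (\ref{point}), which is linear in the velocity. It yields speed and direction together, and it applies unchanged to closed paths. We therefore need no reduction of the class of processes, no equality case for vector integrals, and no inequality between the two Lagrangians. The three theorems correspond to three choices of the parameters in the bound.

The ingredients are not new. The first inequality in (\ref{point}) is the scaling inequality of \cite{MY}; it restates the hypothesis on $\ell$. The second is the projection used in the textbook proof of $|\int f|\le\int|f|$ \cite[Theorem 6.25]{R}. Locating minimizers of a non--convex integral by a supporting affine function is classical (see, e.g., \cite{C}), and so is the passage from paths to random paths (see \cite[Chapter 7]{V}). Our contribution is the shorter argument obtained by combining them. No result of these works is used in the proofs.

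Section \ref{main} contains the statements and section \ref{proofs} the proofs. The Appendix gives two examples concerning the hypotheses; the proofs do not depend on it.

\section{Main result}\label{main}

We label the assumptions as in \cite{MY}. Recall that $\ell\ge0$ and $\ell(0)=0$.

\medskip
\noindent(A1). (i) $\ell(ru)\ge r\ell(u)$ for all $r\in(0,1)$ and $u>0$.
(ii) This inequality is strict for all such $r$ and $u$.

\noindent(A2). (i) $\ell$ is non--decreasing. (ii) $\ell$ is strictly increasing.

\begin{remark}\label{rkg}
Put $g(u):=\ell(u)/u$ for $u>0$, and $g(0):=0$. Then (A1,i) says that $g$ is non--increasing on $(0,\infty)$. (A1,ii) says that $g$ is strictly decreasing there, and then $g(u)>g(2u)\ge0$ for $u>0$.
\end{remark}

We write $|A|$ and $I_A$ for the Lebesgue measure and the indicator of a set $A\subset[0,1]$. A \emph{random measurable set} is a family $A(\omega)\subset[0,1]$ for which $I_{A(\omega)}(t)$ is jointly measurable in $(t,\omega)$. For $a,b\in\R^d$ and a measurable $A\subset[0,1]$, define
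\begin{equation}\label{stop}
X(t;a,b,A):=
\begin{cases}
a+\dfrac{|A\cap[0,t]|}{|A|}(b-a),&|A|>0,\\[2mm]
a,&|A|=0.
\end{cases}
\end{equation}
This path has one constant velocity on $A$ and rests outside $A$. For any path $x$, let $S(x):=\{t\in[0,1]:x'(t)\ne0\}$. From now on we drop the arguments $P_0,P_1,B$, which are arbitrary, from $T,\tilde V_i,V,T^V$.

The following is the main theorem, \cite[Theorem 2.1]{MY}.

\begin{theorem}\label{th1}
Assume (A1,i).

\noindent(i) $T=\tilde V_1$.

\noindent(ii) Let $(X_0,X_1)$ minimize $T$, and let $A$ be a random measurable set on the same probability space with $|A|>0$ a.s.\ on $\{X_0\ne X_1\}$. Then $X(\cdot;X_0,X_1,A)$ minimizes $\tilde V_1$.

\noindent(iii) Let $X$ minimize $\tilde V_1$. Then $(X(0),X(1))$ minimizes $T$. If (A1,ii) holds and the minimum is finite, then $X=X(\cdot;X(0),X(1),S(X))$ a.s.
\end{theorem}

The next two results are \cite[Theorems 2.2 and 2.3]{MY}. In the first, \cite{MY} also assumes that $\ell>0$ on $(0,\infty)$, which we do not need.

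\begin{theorem}\label{th2}
Assume (A1,i) and (A2,i).

\noindent(i) $\tilde V_1=\tilde V_2$.

\noindent(ii) Under (A2,ii), $\tilde V_1$ and $\tilde V_2$ have the same minimizers. If moreover the minimum is finite, every minimizer satisfies $N_1(X')=N_2(X')$ a.s.
\end{theorem}

\begin{theorem}\label{th3}
Assume (A1,i).

\noindent(i) $V=T^V$.

\noindent(ii) Let $(X_0,X_1,M)$ minimize $T^V$, and let $A$ be a random measurable set on the same probability space with $|A|=|X_1-X_0|/M$ a.s.\ on $\{M>0\}$. Then $(X(\cdot;X_0,X_1,A),M)$ minimizes $V$.

\noindent(iii) Let $(X,M)$ minimize $V$. Then $(X(0),X(1),M)$ minimizes $T^V$. If (A1,ii) holds and the minimum is finite, then almost surely
$$M|S(X)|=|\Delta X|,\qquad X=X(\cdot;X(0),X(1),S(X)).$$
\end{theorem}

\begin{remark}\label{rkfinite}
Finiteness of the minimum is required only in the assertions about the sample paths of minimizers. It is tacit in \cite{MY}. If the infimum is $\infty$, then every admissible process attains it, and those assertions are false in general (see the Appendix).
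\end{remark}

\begin{remark}\label{rksharp}
The hypotheses on $\ell$ in Theorem \ref{th1} cannot be weakened. If (i) holds for all Dirac measures $P_0,P_1$, then (A1,i) holds. If the last assertion of (iii) holds for them too, then (A1,ii) holds (see the Appendix).
\end{remark}

\section{Proofs of results in section 2}\label{proofs}

We begin with an estimate for a single path.

\begin{lemma}\label{lem}
Assume (A1,i). Let $x$ be a path, $m\ge\|x'\|_\infty$ and $N>0$, and let $e$ be any unit vector with $\Delta x=|\Delta x|e$. Then
\begin{equation}\label{key}
\int_0^1N\ell\left(\frac{|x'(t)|}{N}\right)dt
\ \ge\ g\left(\frac mN\right)\|x'\|_1
\ \ge\ g\left(\frac mN\right)|\Delta x|.
\end{equation}
The three terms are equal if $x'\in\{0,me\}$ a.e. Conversely, if they are equal and (A1,ii) holds, then
\begin{equation}\label{shape}
m|S(x)|=|\Delta x|,\qquad x=X(\cdot;x(0),x(1),S(x)).
\end{equation}
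\end{lemma}

\begin{proof}
By Remark \ref{rkg}, every $v\in\R^d$ with $|v|\le m$ satisfies
\begin{equation}\label{point}
N\ell\left(\frac{|v|}{N}\right)=g\left(\frac{|v|}{N}\right)|v|
\ \ge\ g\left(\frac mN\right)|v|
\ \ge\ g\left(\frac mN\right)\langle e,v\rangle,
\end{equation}
with equality throughout at $v=0$ and $v=me$. Put $v=x'(t)$ and integrate. Since $\int_0^1\langle e,x'(t)\rangle dt=|\Delta x|$, this proves the first two assertions.

Under (A1,ii) there is no other case of equality throughout (\ref{point}): for $v\ne0$, the first inequality is strict unless $|v|=m$, and the second is strict unless $v=|v|e$. So equality throughout (\ref{key}) forces $x'\in\{0,me\}$ a.e., that is,
$$x(t)=x(0)+|S(x)\cap[0,t]|\,me,\qquad 0\le t\le1.$$
At $t=1$ this reads $\Delta x=|S(x)|\,me$, and (\ref{shape}) follows.
\end{proof}

We apply the lemma to one sample path at a time, so $e$ need not be chosen measurably.

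\begin{proof}[Proof of Theorem \ref{th1}]
Let $X\in\A_\infty(P_0,P_1)$, and take $m=\|X'\|_\infty$ and $N=N_1(X')$. Since $m/N=|\Delta X|$ whenever $\Delta X\ne0$, the last term of (\ref{key}) is $\ell(|\Delta X|)$. Thus $\ell(|\Delta X|)\le J_1(X)$ a.s., and
\begin{equation}\label{chain1}
T\le E[\ell(|\Delta X|)]\le E[J_1(X)].
\end{equation}

Now take any $(X_0,X_1)\in\Pi(P_0,P_1)$ and any $A$ as in (ii), for instance $A=[0,1]$. Almost surely, $X:=X(\cdot;X_0,X_1,A)$ joins $X_0$ to $X_1$, and either it is constant or $X'=I_A(X_1-X_0)/|A|=I_A\,me$ a.e. Hence $J_1(X)=\ell(|X_1-X_0|)$ a.s., by the lemma. Together with (\ref{chain1}), this proves (i) and (ii).

If $X$ minimizes $\tilde V_1$, then by (i) both inequalities in (\ref{chain1}) are equalities. The first says that $(X(0),X(1))$ minimizes $T$. When the minimum is finite, the second gives $J_1(X)=\ell(|\Delta X|)$ a.s., and under (A1,ii) the lemma gives (\ref{shape}). This proves (iii).
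\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
For a path $x$, take $m=\|x'\|_\infty$ and $N=N_2(x')$. The middle term of (\ref{key}) is now $\ell(\|x'\|_1)$, so by (A2,i),
\begin{equation}\label{chain2}
J_2(x)\ge\ell(\|x'\|_1)\ge\ell(|\Delta x|),
\end{equation}
with equality for affine paths. Hence $\tilde V_2=T=\tilde V_1$, which is (i).

In (ii) we may assume $T<\infty$, since otherwise every process in $\A_\infty(P_0,P_1)$ minimizes both problems. A minimizer $X$ of $\tilde V_i$ then satisfies $J_i(X)=\ell(|\Delta X|)$ a.s. This forces $\|X'\|_1=|\Delta X|$ a.s. For $i=2$, use (\ref{chain2}) and (A2,ii). For $i=1$, use (\ref{key}), where $g(m/N)>0$ by (A2,ii) unless the path is constant. By (\ref{N}) we get $N_1(X')=N_2(X')$ a.s. Hence $J_1(X)=J_2(X)$ a.s., and $X$ minimizes both problems.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
If $(X,M)$ is admissible for $V$, then $|\Delta X|\le M$ a.s., so $(X(0),X(1),M)$ is admissible for $T^V$. The lemma with $m=M$ and $N=1$ gives
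\begin{equation}\label{chain3}
T^V\le E[g(M)|\Delta X|]\le E\left[\int_0^1\ell(|X'(t)|)dt\right].
\end{equation}

Now take any $(X_0,X_1,M)$ admissible for $T^V$ and any $A$ as in (ii), for instance $A=\{t\in[0,1]:tM<|X_1-X_0|\}$. Almost surely, $X:=X(\cdot;X_0,X_1,A)$ joins $X_0$ to $X_1$ and has $X'\in\{0,Me\}$ a.e. So $(X,M)$ is admissible for $V$, and the second inequality in (\ref{chain3}) is an equality for it. This proves (i) and (ii).

For a minimizer $(X,M)$ of $V$, both inequalities in (\ref{chain3}) are equalities by (i). The first says that $(X(0),X(1),M)$ minimizes $T^V$. When the minimum is finite, the second gives equality throughout (\ref{key}) a.s., and under (A1,ii) the lemma gives (\ref{shape}) with $m=M$. This proves (iii).
\end{proof}

\section{Appendix}

We give the examples behind Remarks \ref{rkfinite} and \ref{rksharp}.

For Remark \ref{rkfinite}, let $d=1$ and $\ell(u)=u+\sqrt u$, which satisfies (A1) and (A2). Let $P_0=\delta_0$, let $P_1$ be the law of a random variable $Y\ge1$ with $E[Y]=\infty$, and let $B$ consist of all probability measures on $[0,\infty)$. Since $g\ge1$ on $(0,\infty)$, we have $T=T^V=\infty$, and hence $\tilde V_1=\tilde V_2=V=\infty$. So the process $X(t)=(3t^2-2t)Y$, with $M=4Y$, attains the last three infima. Its paths are not monotone, so they are not of the form (\ref{stop}). Moreover $N_1(X')=4$, while $N_2(X')=12/5$.

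For Remark \ref{rksharp}, fix $r\in(0,1)$, $u>0$ and a unit vector $e$, and put $N=2/(1+r)$. Let $x$ start at $0$, with velocity $Nue$ on $(0,1/2)$ and $Nrue$ on $(1/2,1)$. Then $\Delta x=ue$ and $N_1(x')=N$, so
$$J_1(x)-T(\delta_0,\delta_{ue})=\frac{\ell(u)+\ell(ru)}{1+r}-\ell(u)=\frac{\ell(ru)-r\ell(u)}{1+r}.$$
Thus $T=\tilde V_1$ for these marginals implies $\ell(ru)\ge r\ell(u)$. If in addition $\ell(ru)=r\ell(u)$, then $x$ is a minimizer with two different non--zero speeds, so it is not of the form (\ref{stop}).

\end{document}
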